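\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Op}{O_{\mathbb P}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\clone}{\textnormal{CLONE}}
\newcommand{\conch}{\textnormal{CONCH}}

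\title{Sharpness of nested exchangeability tests via swaps:\\
from localization rates to expected lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hore and Ramdas that the length of their
\clone{} changepoint interval is of order at most $1\vee\mathrm{SNR}^{-2}$ in
probability. The original argument bounds the permutation variance in each large
window and sums the failure probabilities over the windows. We look only at the
window where the procedure stops, and write its $p$-value as a fraction of the
swaps between its two arms. A symmetry argument, Vandermonde's identity and an
elementary random-walk bound then prove the theorem under its original
assumptions. The same argument gives their localization rate for the \conch{}
interval hull, which previously had a separate proof. For deterministic scores,
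it also strengthens both rates to bounds on the expected length.
\end{abstract}

\section{Introduction}
Suppose a sequence changes distribution once, and we want a confidence interval
for the time of the change. \citet{HRclone} introduced \clone{}, which runs
permutation tests in shrinking windows around a preliminary estimate and stops
when a test first fails to reject. Its coverage follows quickly from the validity
of one permutation test. The substantial result is their Theorem~3.3, which says
that the interval is short. Our goal is a simpler proof of that theorem.

\subsection{Problem setup}
Write $[K]=\{1,\ldots,K\}$. The observations take values in an arbitrary
measurable space, are independent, and satisfy
\begin{equation}\label{eq:model}
 X_1,\ldots,X_\xi\sim P_0,\qquad X_{\xi+1},\ldots,X_n\sim P_1.
\end{equation}
A real-valued score $\hat\ell$ is learned from independent data $D'$, which
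include any randomness used in learning. The location $\xi$, the two
distributions and the score may all depend on $n$. We display this dependence
only when taking limits.

For $s\in\{0,1\}$, let $\hat\mu_s$ and $\hat\sigma_s^2$ be the mean and variance
of $\hat\ell(X)$ given $D'$, where $X\sim P_s$ is independent of $D'$. Let
$\mu_s$ and $\sigma_s^2$ be its unconditional mean and variance. Define
\begin{equation}\label{eq:scale}
 \Delta=\mu_0-\mu_1,\qquad
 r=1\vee\frac{\sigma_0^2+\sigma_1^2}{\Delta^2},\qquad
 \varepsilon=\frac{\Var(\hat\mu_0)+\Var(\hat\mu_1)}{\Delta^2}.
\end{equation}
Thus $r=1\vee\mathrm{SNR}^{-2}$, where SNR is the signal-to-noise ratio of the
score, and $\varepsilon$ measures the instability caused by learning. We want to
show that the \clone{} interval has length $\Op(r_n)$.

\subsection{Existing work}
\citet{DR} and \citet{HRconch} construct distribution-free confidence sets for a
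changepoint by testing every candidate location. The latter method, \conch{}, was
shown to have vanishing normalized size when its score consistently estimates the
log-likelihood ratio. \citet{SR} bound the conditional expected size of a
different confidence set, computed after a sequential alarm.

The only proof of the \clone{} rate that we know is that of \citet{HRclone}. It
localizes the preliminary estimate with a maximal inequality of the type of
\citet{HajekRenyi}. In each large window, it then bounds the mean and variance of
the observed statistic, computes the permutation variance, and controls the
empirical second moment on which that variance depends. This is in the spirit of
the two-moments method of \citet{KBW}. A union bound and a summation lemma combine
the windows. Their Theorem~5.1, on the \conch{} hull, has its own five-step proof,
with a second maximal inequality and a second permutation variance calculation.

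We borrow three ideas. The first is to sort permutations by the number of
observations they exchange between two samples, as \citet{Segal} do to approximate
small $p$-values. The second is the bound of \citet{Kingman} on the expected
maximum of a random walk, which we prove in the form we need. The third is that a
stopping event defined through larger samples is unchanged by shuffling a smaller
one. This is the standard mechanism of reverse martingale arguments; see
\citet{MR}.

\subsection{Preview of our approach: counting swaps}
Imagine first that the preliminary estimate is exactly right. A permutation of a
window moves some number $k$ of scores from left to right, and $k$ others from
right to left. It counts towards the $p$-value if the sum of the first group is at
most the sum of the second. By symmetry, we may take these groups to be the $k$
scores nearest to the change on each side. The permutation then counts only if a
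random walk with positive drift is nonpositive at time $k$. That forces $k$ to lie
below a random threshold $T$, which has mean $O(r)$ and is the same for all
windows. A typical permutation has $k$ comparable to the radius of the window, so
the procedure should not stop at a radius much larger than $T$.

The symmetry in question also preserves the outcome of every earlier test. We can
therefore use it on the event that the procedure stops at the given window. These
events are disjoint, so summing over them costs nothing.

\subsection{Our contributions}
\begin{enumerate}[(i)]
\item We prove Theorem~3.3 of \citet{HRclone} in full, including learned scores
and local alternatives with only two moments. The proof uses no permutation
variance, no empirical second moment and no union bound over radii. Beyond
Markov's and Chebyshev's inequalities and the law of total variance, it quotes
only Vandermonde's identity.
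\item We observe that the \conch{} tests form two nested families of the same
window tests. Their Theorem~5.1 then follows with no further probabilistic work.
\item For deterministic scores, the proof bounds the expected length of both
intervals. The tail bounds in the original proofs decay like $1/M$ at length
$Mr$, which is too slow to give this.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:clone} recalls \clone{} and expresses its $p$-values through
swaps. Section~\ref{sec:sharp} states the sharpness theorem and the two
propositions behind it. Section~\ref{sec:conch} treats \conch{} and the oracle
score, and Section~\ref{sec:discussion} records the limits of the argument.
Appendix~\ref{app:proofs} contains the proofs.

\section{Nested exchangeability tests and their swaps}\label{sec:clone}
Put $m=\lfloor n/2\rfloor$. The odd-indexed observations form the training split
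$D_1$, and the even-indexed ones form the calibration split. Write
\[
 Z_i'=\hat\ell(X_{2i-1}),\qquad Z_i=\hat\ell(X_{2i}),\qquad i\in[m].
\]
These sequences change after $\xi''=\lceil\xi/2\rceil$ and
$\xi'=\lfloor\xi/2\rfloor$, respectively. The reference estimate, denoted
$\hat\xi_{n/2}$ by \citet{HRclone}, and its error are
\begin{equation}\label{eq:reference}
 h\in\argmax_{t\in[m-1]}\sum_{i=1}^tZ_i',\qquad d=|h-\xi'|.
\end{equation}
Ties are broken by any measurable rule based on $(D',D_1)$.

For $a\in[h]$ and $b\in[m-h]$, the \emph{window} $(a,b)$ consists of the left arm
$\{h-a+1,\ldots,h\}$ and the right arm $\{h+1,\ldots,h+b\}$. Its statistic is the
average of $Z_i$ over the left arm minus the average over the right arm. Its
$p$-value $p(a,b)$ is the fraction of the $(a+b)!$ permutations of the window
under which the statistic is at least its observed value.

Take integer radii $R_0>\cdots>R_J=0$ determined by $(D',D_1)$, with
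$R_0=\max\{h,m-1-h\}$. The \emph{geometric grid} is
$R_j=\lfloor R_{j-1}/2\rfloor$. For $j\in[J]$, the $j$th window has arm lengths
\begin{equation}\label{eq:arms}
 a_j=\min\{R_j+1,h\},\qquad b_j=\min\{R_j+1,m-h\}.
\end{equation}
Fix $\alpha\in(0,1)$. Let $\hat\jmath$ be the first $j\in[J]$ with
$p(a_j,b_j)>\alpha$, and let $\hat\jmath=J+1$ if there is none. The \clone{}
interval is
\begin{equation}\label{eq:interval}
 I=\bigcup_{t\in[m-1]:\ |t-h|\le R_{\hat\jmath-1}}\{2t,2t+1\}.
\end{equation}

For completeness we recall its coverage guarantee. The short proof in
Appendix~\ref{app:valid} is the original argument, and is not used later.

\begin{theorem}[Finite-sample coverage; Theorem 2.1 of Hore and Ramdas]
\label{thm:valid}
Suppose $2\le\xi\le n-2$, and weaken~\eqref{eq:model} to the requirement that the
two segments be independent and each exchangeable. Then
$\P(\xi\in I)\ge1-\alpha$. The same holds for any reference estimate and any
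window statistics chosen from $(D',D_1)$.
\end{theorem}

We now rewrite the $p$-values. For a set of indices $A$, put
$Z(A)=\sum_{i\in A}Z_i$.

\begin{definition}
A \emph{swap of size $k\ge0$} in a window is a pair $(A,B)$, where $A$ is a
$k$-element subset of the left arm and $B$ is a $k$-element subset of the right
arm.
\end{definition}

A uniform permutation of the window sends a uniform $a$-element subset of it to
the left arm. Each such subset is obtained from the left arm by removing $A$ and
adding $B$, for exactly one swap $(A,B)$. Since the window total is fixed, the
statistic is a strictly increasing function of the sum over the left arm. Hence
\begin{equation}\label{eq:swap}
 p(a,b)=\binom{a+b}{a}^{-1}\sum_{\text{swaps }(A,B)}\one\{Z(A)\le Z(B)\}.
\end{equation}

\section{Sharpness of \clone{} intervals}\label{sec:sharp}
From now on we work under~\eqref{eq:model}. Finite-sample statements assume
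$2\le\xi\le n-3$, so that $\xi',\xi''\in[m-1]$. We write
\[
 \lambda=\min\{\xi',m-\xi'\}/m\in(0,1/2].
\]

\subsection{Two bounds for a fixed score}
Multiplying the score by a positive constant changes neither the maximizers
in~\eqref{eq:reference} nor the $p$-values, so we may choose convenient units.

\begin{definition}
A deterministic score is \emph{$\rho$-standard}, where $\rho\ge1$, if its mean is
at least $2$ under $P_0$ and at most $-2$ under $P_1$, and its variance is at most
$\rho-1$ under each.
\end{definition}

The first proposition concerns only the training split.

\begin{proposition}\label{prop:reference}
For a $\rho$-standard score, the estimate~\eqref{eq:reference} satisfies
$\E[d]\le3\rho$.
\end{proposition}

The second concerns only the calibration split. Call windows
$(a_j,b_j)_{j\in[J]}$ \emph{nested} if both $a_j$ and $b_j$ are nonincreasing in
$j$. Their \emph{stopping width} $w$ is $a_j\wedge b_j$ at the first $j$ with
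$p(a_j,b_j)>\alpha$, and is $0$ if there is no such $j$.

\begin{proposition}\label{prop:nested}
For a $\rho$-standard score, any fixed $h\in[m-1]$ and any fixed nested windows,
\[
 \E[w]\le\frac{4d+5\rho}{\alpha}.
\]
\end{proposition}

The bound does not depend on the number of windows or on their spacing.

\subsection{Asymptotic sharpness with a learned score}
The following conditions are Assumption~2 of \citet{HRclone}.

\begin{assumption}\label{ass:score}
There are constants $\tau\in(0,1)$ and $\kappa\in(0,1/2]$ such that
\begin{enumerate}[(i)]
\item $\xi_n/n\to\tau$;
\item the variances $\sigma_0^2,\sigma_1^2$ are finite and, for all large $n$,
\begin{equation}\label{eq:balance}
 \mu_0\wedge(-\mu_1)\ge\kappa\Delta>0;
\end{equation}
\item $\varepsilon_n\to0$.
\end{enumerate}
\end{assumption}

Conditions (ii) and (iii) make a multiple of the learned score standard with high
probability. Condition (i) keeps $\lambda_n$ away from zero, which lets us pass
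from the stopping width to the length of $I$.

\begin{theorem}\label{thm:sharp}
Use the geometric grid, or any other grid with $R_{j-1}\le2R_j+1$ for all
$j\in[J]$.
\begin{enumerate}[(a)]
\item If $\sigma_0^2,\sigma_1^2$ are finite and~\eqref{eq:balance} holds, there is
an event $G$, determined by $D'$, such that
\[
 \P(G^c)\le\frac{9\varepsilon}{\kappa^2},\qquad
 \E\bigl[|I|\one_G\bigr]\le2+\frac{800\,r}{\alpha\lambda\kappa^2}.
\]
\item Under Assumption~\ref{ass:score}, $|I_n|=\Op(r_n)$ for every fixed
$\alpha\in(0,1)$. If also $r_n/n\to0$, then $|I_n|/(n-1)\to0$ in probability.
\end{enumerate}
\end{theorem}

Part (b) with the geometric grid gives Theorem~3.3 of \citet{HRclone}.

\begin{remark}[Expected length and finer grids]
For a deterministic score, $\varepsilon=0$, so part (a) bounds $\E|I|$ itself. The
theorem also covers the grid $R_j=R_0-j$, which tests every smaller radius, with
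the same constants.
\end{remark}

\section{A second application: conformal changepoint localization}\label{sec:conch}
\subsection{Localization rates for the \conch{} interval hull}
We use \conch{} in the form analyzed by \citet[Section~5]{HRclone}. For
$t\in[m-1]$, put
\[
 S_t=\sum_{i=1}^tZ_i-\sum_{i=1}^hZ_i.
\]
Permute $Z_1,\ldots,Z_t$ and $Z_{t+1},\ldots,Z_m$ separately, holding $h$ fixed,
and let $p_t$ be the fraction of these permutations under which $S_t$ is at most
its observed value. The candidate $t$ is \emph{retained} if $p_t>\alpha$. Since
$S_h$ is identically zero, $h$ is always retained. Let $t_-$ and $t_+$ be the
smallest and largest retained candidates, and define
\[
 \bar C=\{2t_-,\ldots,2t_++1\},\qquad \Gamma=\max\{|t-\xi'|:p_t>\alpha\}.
\]
Here $\bar C$ is the interval hull on the original timeline, and
$|\bar C|\le4\Gamma+2$.

\begin{theorem}\label{thm:conch}
Under the conditions of Theorem~\ref{thm:sharp}(a), and with the same event $G$,
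\[
 \E[\Gamma\one_G]\le\frac{400\,r}{\alpha\lambda\kappa^2}.
\]
Under Assumption~\ref{ass:score}, therefore, $\Gamma_n=\Op(r_n)$ and
$|\bar C_n|=\Op(r_n)$. If also $r_n/n\to0$, then $|\bar C_n|/(n-1)\to0$ in
probability.
\end{theorem}

This gives Theorem~5.1 of \citet{HRclone}, since $\Gamma_n\ge Mr_n$ exactly when
some candidate at distance at least $Mr_n$ from $\xi_n'$ has $p$-value above
$\alpha$.

\subsection{Oracle rates in expectation}
Let $\hat\ell=\log(dP_0/dP_1)$. Then $\mu_0=\KL(P_0\Vert P_1)$ and
$\mu_1=-\KL(P_1\Vert P_0)$, so $\Delta$ is the Jeffreys divergence.

\begin{corollary}\label{cor:oracle}
For this score, suppose that Assumption~\ref{ass:score}(i)--(ii) holds, that
$\sigma_{0,n}^2\vee\sigma_{1,n}^2\le C_v\Delta_n$ for a constant $C_v$, and that
$\Delta_n\to0$. Then
\[
 \E|I_n|=O(\Delta_n^{-1}),\qquad \E|\bar C_n|=O(\Delta_n^{-1}).
\]
\end{corollary}

When also $n\Delta_n\to\infty$, Corollary~5.2 of \citet{HRclone} gives these
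rates in probability. Their Proposition~5.3 shows that, in this regime, every
distribution-free confidence set has cardinality at least $c_\alpha/\Delta_n$ with
probability bounded away from zero, for a constant $c_\alpha>0$. The expected
lengths above are thus of optimal order.

\section{Discussion}\label{sec:discussion}
The rates for \clone{} and for the \conch{} hull both come from one bound on the
largest window, in a nested family, where a two-sample permutation test fails to
reject. We have not optimized the constants. Like the theorems they reprove, our
length bounds concern full-permutation $p$-values and a score learned from
independent data. A Monte Carlo $p$-value is not given by~\eqref{eq:swap}, and we
make no claim about the expected length of that version of the procedure.

\begin{thebibliography}{99}
\bibitem[Dandapanthula and Ramdas(2025)]{DR}
Dandapanthula, S. and A. Ramdas (2025).
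Offline changepoint localization using a matrix of conformal $p$-values.
arXiv:2505.00292.

\bibitem[H\'ajek and R\'enyi(1955)]{HajekRenyi}
H\'ajek, J. and A. R\'enyi (1955).
Generalization of an inequality of Kolmogorov.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 281--283.

\bibitem[Hore and Ramdas(2026a)]{HRclone}
Hore, R. and A. Ramdas (2026a).
Changepoint localization via nested exchangeability tests: from point estimates to
confidence intervals. arXiv:2611.07399.

\bibitem[Hore and Ramdas(2026b)]{HRconch}
Hore, R. and A. Ramdas (2026b).
Conformal changepoint localization. arXiv:2602.06267.

\bibitem[Kim et~al.(2022)]{KBW}
Kim, I., S. Balakrishnan, and L. Wasserman (2022).
Minimax optimality of permutation tests.
\emph{The Annals of Statistics} 50, 225--251. arXiv:2003.13208.

\bibitem[Kingman(1962)]{Kingman}
Kingman, J. F. C. (1962).
Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 315--324.

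\bibitem[Manole and Ramdas(2023)]{MR}
Manole, T. and A. Ramdas (2023).
Martingale methods for sequential estimation of convex functionals and
divergences. \emph{IEEE Transactions on Information Theory} 69.
arXiv:2103.09267.

\bibitem[Saha and Ramdas(2026)]{SR}
Saha, A. and A. Ramdas (2026).
Distribution-free changepoint localization after sequential change detection.
arXiv:2606.01256.

\bibitem[Segal et~al.(2018)]{Segal}
Segal, B., T. Braun, M. Elliott, and H. Jiang (2018).
Fast approximation of small $p$-values in permutation tests by partitioning the
permutations. \emph{Biometrics} 74, 196--206. arXiv:1605.03992.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}: validity of \clone{}}\label{app:valid}
Condition on $(D',D_1)$. If $d=0$, then $\xi\in I$. Otherwise, let $j$ be the
first index with $R_j<d$; we have $j\ge1$ because $d\le R_0$. The interval can
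miss $\xi$ only if test $j$ rejects. Window $j$ lies within one segment, so its
observations are conditionally exchangeable. In any list of $N$ numbers, at most
$\alpha N$ entries are matched or exceeded by at most $\alpha N$ entries, as one
sees from the smallest such entry. Thus at most a fraction $\alpha$ of the
permutations of the window lead to rejection. By exchangeability, test $j$ rejects
with probability at most $\alpha$. \hfill$\square$

\subsection{Localization of the reference estimate}
Define the \emph{slack} of a finite i.i.d.\ sequence $V_1,\ldots,V_N$ by
\[
 W=\max_{0\le k\le N}\Bigl(\Bigl|\sum_{i=1}^k(V_i-\E V_i)\Bigr|-k\Bigr)\ \ge0.
\]
For every $k$, the sum of the first $k$ terms is within $k+W$ of its mean.
Lemma~\ref{lem:kingman} below shows that $\E W\le\rho$ when
$\Var(V_i)\le\rho-1$.

\subsubsection{Proof of Proposition~\ref{prop:reference}}
Let $W_+$ be the slack of $Z'_{\xi''+1},\ldots,Z'_m$, and let $W_-$ be the slack
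of $Z'_{\xi''},\ldots,Z'_1$. If $h=\xi''+k$ with $k\ge0$, then the maximality of
$h$ gives
\[
 0\le Z'_{\xi''+1}+\cdots+Z'_{\xi''+k}\le-2k+k+W_+,
\]
so $k\le W_+$. If $h=\xi''-k$, then likewise
$0\ge Z'_{h+1}+\cdots+Z'_{\xi''}\ge2k-k-W_-$, so $k\le W_-$. Hence
$d\le1+W_++W_-$, and $\E[d]\le1+2\rho\le3\rho$. \hfill$\square$

\subsubsection{Auxiliary lemma}
\begin{lemma}[After Kingman]\label{lem:kingman}
A finite i.i.d.\ sequence with variance at most $\rho-1$ has expected slack at
most $\rho$.
\end{lemma}
\begin{proof}
Let $e_i=V_i-\E V_i$ and $M=\max_{0\le k\le N}\sum_{i=1}^k(e_i-1)$. Put one more
independent step $e_0-1$, with the same law, at the start of this walk. The
maximum of the longer walk is $(M+e_0-1)_+$. It is at least the maximum over the
first $N$ steps of that walk, which has the law of $M$. Therefore
\[
 \E M^2\le\E(M+e_0-1)^2=\E M^2-2\E M+1+\Var(e_0).
\]
As $\E M^2$ is finite, $\E M\le\rho/2$. The same bound holds with $-e_i$ in place
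of $e_i$, and the slack is at most the sum of the two maxima.
\end{proof}

\subsection{Proving sharpness of \clone{}}
\subsubsection{Proof of Proposition~\ref{prop:nested}}
Cut $[m]$ after $h$ and after $\xi'$. This gives three blocks, of which the middle
one has $d$ elements (possibly none). The scores in each block are i.i.d. Order
each block in the direction away from the cut at $h$, so that every window meets
every block in an initial segment. Let $W$ be the sum of the slacks of the three
ordered blocks, and put
\[
 T=1+2d+W/2.
\]
By Lemma~\ref{lem:kingman}, $2\E T\le2+4d+3\rho\le4d+5\rho$. Call a swap $(A,B)$
\emph{packed} if $A\cup B$ meets every block in an initial segment.

\paragraph{Step 1: A packed swap counts only if it is small.}
Let $(A,B)$ be packed and of size $k$. Match the elements $i\in A$ with the
elements $i'\in B$ in any way. Every pair has $\E[Z_i-Z_{i'}]\ge0$. At most $d$
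pairs meet the middle block, and all others have $\E[Z_i-Z_{i'}]\ge4$. So
$Z(A)-Z(B)$ has mean at least $4(k-d)$. No block meets both $A$ and $B$, so
$Z(A)-Z(B)$ is a signed sum of three initial sums of total length $2k$. It is
therefore within $2k+W$ of its mean, which gives $Z(A)-Z(B)\ge2k-4d-W$. Thus
\begin{equation}\label{eq:packed}
 Z(A)\le Z(B)\quad\Longrightarrow\quad k+1\le T.
\end{equation}

\paragraph{Step 2: Every swap may be packed.}
Let $E_j$ be the event that window $j$ is the first with $p$-value above $\alpha$,
and let $(A,B)$ be a swap of size $k$ in that window. Within each block, move the
elements of $A\cup B$ to the front. This can be done by a deterministic
permutation $g$ of $[m]$ that preserves each block and fixes every index outside
window $j$. The swap $(gA,gB)$ is then packed.

Since $g$ preserves the blocks, $(Z_{g(i)})_{i\in[m]}$ has the same law as
$(Z_i)_{i\in[m]}$. Since the windows are nested, $g$ also preserves both arms of
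each of the windows $1,\ldots,j$. By~\eqref{eq:swap}, the two sequences have the
same first $j$ $p$-values, so $E_j$ holds for one exactly when it holds for the
other. Using~\eqref{eq:packed}, we obtain
\begin{equation}\label{eq:one-swap}
 \P\bigl(E_j,\ Z(A)\le Z(B)\bigr)
 =\P\bigl(E_j,\ Z(gA)\le Z(gB)\bigr)
 \le\frac{\E[T\one_{E_j}]}{k+1}.
\end{equation}

\paragraph{Step 3: Average over the swaps.}
The window $(a,b)$ has $\binom ak\binom bk$ swaps of size $k$. By Vandermonde's
identity, the average of $1/(k+1)$ over its swaps is
\[
 \frac{\sum_{k\ge0}\binom{a+1}{k+1}\binom{b}{b-k}}{(a+1)\binom{a+b}{a}}
 =\frac{\binom{a+b+1}{b+1}}{(a+1)\binom{a+b}{a}}
 =\frac{a+b+1}{(a+1)(b+1)}\le\frac{2}{a\wedge b}.
\]
Averaging~\eqref{eq:one-swap} and using~\eqref{eq:swap} now gives
\[
 \alpha\,\P(E_j)\le\E\bigl[p(a_j,b_j)\one_{E_j}\bigr]
 \le\frac{2\,\E[T\one_{E_j}]}{a_j\wedge b_j}.
\]
The events $E_j$ are disjoint, so
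$\alpha\,\E[w]=\alpha\sum_j(a_j\wedge b_j)\P(E_j)\le2\E T\le4d+5\rho$.
\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{Step 1: Condition on the score.}
Multiply $\hat\ell$ by a deterministic positive constant so that
$\Delta=3/\kappa$. Then $h$ is still a maximizer, and the $p$-values, $r$ and
$\varepsilon$ are unchanged. By~\eqref{eq:balance}, $\mu_0\ge3$ and $\mu_1\le-3$.
As in the original proof, we set aside the event that the conditional means are
poor. Define
\[
 G=\{\hat\mu_0\ge2,\ \hat\mu_1\le-2\},\qquad
 \rho=1+\hat\sigma_0^2+\hat\sigma_1^2.
\]
Chebyshev's inequality and the law of total variance give
\[
 \P(G^c)\le\Var(\hat\mu_0)+\Var(\hat\mu_1)=\frac{9\varepsilon}{\kappa^2},\qquad
 \E\rho\le1+\sigma_0^2+\sigma_1^2\le\frac{10\,r}{\kappa^2}.
\]
Given $D'$, the score is $\rho$-standard on $G$. Apply
Proposition~\ref{prop:nested} given $(D',D_1)$, and then
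Proposition~\ref{prop:reference} given $D'$. For any nested windows determined by
$(D',D_1)$, this yields
\begin{equation}\label{eq:master}
 \E[(w+d)\one_G]\le\frac{\E[(5d+5\rho)\one_G]}{\alpha}
 \le\frac{20\,\E\rho}{\alpha}\le\frac{200\,r}{\alpha\kappa^2}.
\end{equation}

\paragraph{Step 2: Pass from the stopping width to the length.}
Take the windows~\eqref{eq:arms}. If every test rejects, then $|I|=2$. Otherwise
$w=\min\{R_{\hat\jmath}+1,h,m-h\}$, and the grid condition gives
$|I|\le2(2R_{\hat\jmath-1}+1)\le8(R_{\hat\jmath}+1)$. Since $\lambda\le1/2$ and
$|I|\le2m$,
\[
 w+d\ge\min\{|I|/8,\ \xi',\ m-\xi'\}=\min\{|I|/8,\ \lambda m\}\ge\lambda|I|/4.
\]
In both cases $|I|\le2+4(w+d)/\lambda$, so~\eqref{eq:master} proves part (a).

Under Assumption~\ref{ass:score}, part (a) applies for all large $n$. As
$r_n\ge1$, Markov's inequality gives, for every $M>0$,
\[
 \P(|I_n|>Mr_n)\le\frac{9\varepsilon_n}{\kappa^2}
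 +\frac1M\Bigl(2+\frac{800}{\alpha\lambda_n\kappa^2}\Bigr).
\]
Since $\varepsilon_n\to0$ and $\lambda_n\to\tau\wedge(1-\tau)>0$, part (b)
follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conch}: sharpness of \conch{}}
For $t>h$, $S_t$ is the sum over the right arm of the window $(h,t-h)$, and that
window is permuted uniformly. For $t<h$, $S_t$ is minus the sum over the left arm
of the window $(h-t,m-h)$, which is also permuted uniformly. In both cases, $S_t$
does not increase exactly when the sum over the left arm does not decrease. Hence
\[
 p_t=p(h,t-h)\quad(t>h),\qquad p_t=p(h-t,m-h)\quad(t<h).
\]
Taken in the orders $t=m-1,\ldots,h+1$ and $t=1,\ldots,h-1$, these windows form
two nested families, possibly empty. Their stopping widths are
$w_+=h\wedge(t_+-h)$ and $w_-=(h-t_-)\wedge(m-h)$. For a retained candidate $t$,
we therefore have
\begin{align*}
 w_++d&\ge\xi'\wedge(t-\xi')\ge\lambda(t-\xi')&&\text{if }t\ge\xi',\\
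 w_-+d&\ge(\xi'-t)\wedge(m-\xi')\ge\lambda(\xi'-t)&&\text{if }t\le\xi'.
\end{align*}
Thus $\lambda\Gamma\le(w_++d)+(w_-+d)$, and two applications
of~\eqref{eq:master} bound $\E[\Gamma\one_G]$ as claimed. The asymptotic
statements follow from Markov's inequality as above and from
$|\bar C|\le4\Gamma+2$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:oracle}: oracle rates in expectation}
The score is deterministic, so $\varepsilon_n=0$ and $G$ has probability one.
Also $r_n\le1\vee(2C_v/\Delta_n)=O(\Delta_n^{-1})$, and $\lambda_n$ is eventually
bounded away from zero. Theorems~\ref{thm:sharp}(a) and~\ref{thm:conch} give the
two bounds. \hfill$\square$

\end{document}
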